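# Sharp Bounds for Random Sections and Coverings of Centered Convex Bodies with One Bounded Section

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1\le k\le m<N$. We consider convex bodies in $\mathbb R^N$, not necessarily symmetric, that have their barycenter or their Santaló point at the origin and have one central section of codimension $k$ and radius at most $1$. We construct such a body whose Haar-random section of codimension $m$ has radius at least $cN\sqrt m/(m-k+1)^{3/2}$ with probability at least $3/4$. We prove the matching upper bound for all such bodies, using the recent bound on third moments of log-concave measures. For $m\ge 2k$ the order is $N/m$, whereas symmetric bodies satisfy the bound $C\sqrt{N/m}$ once $m\ge Ck$. For bodies with barycenter at the origin we also find the sharp order of the corresponding entropy estimate.

## 0 Introduction

A single bounded section of a symmetric convex body controls most sections of a somewhat larger codimension. This principle goes back to [LT], [GMT] and [V]. Write $\operatorname{rad}A=\sup_{x\in A}|x|$, and let $K\subset\mathbb R^N$ be a symmetric convex body with $\operatorname{rad}(K\cap E_0)\le a$ for a subspace $E_0$ of codimension $k$. Litvak, Pajor and Tomczak-Jaegermann ([LPT], Theorem 2.4) proved that a random subspace $E$ of codimension $m=\mu k>k$ satisfies, with high probability,
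$$\operatorname{rad}(K\cap E)\le a\big(C\sqrt{N/m}\big)^{1+1/(\mu-1)}.\tag{0.1}$$
When $\mu$ exceeds an absolute constant, the right-hand side can be replaced by $Ca\sqrt{N/m}$ (see [LT] and [GLTV]). The proof of (0.1) rests on a covering estimate that does not involve $N$ ([LPT], Corollary 1.6).

How much of this survives without symmetry? The origin has to be placed sensibly, since a ball with the origin near its boundary has a tiny central hyperplane section and large random ones. The usual choices are the barycenter and the Santaló point. We show that both results of [LPT] fail for either choice, and we find what replaces them. Call a body *centered* if its barycenter is $0$, and recall that the polar $K^\circ$ is centered exactly when $0$ is the Santaló point of $K$. Our main result, Theorem 3.2, reads as follows.

*Let $1\le k\le m<N$, let $E$ be a Haar-random subspace of $\mathbb R^N$ of codimension $m$, and put*
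$$d=m-k+1,\qquad \Phi=\frac Nd\sqrt{\frac md}.$$
*There is a convex body $K$, with $K$ and $K^\circ$ both centered, that has a $k$-codimensional section of radius at most $1$ and satisfies $\operatorname{rad}(K\cap E)\ge\Phi/300$ with probability at least $3/4$. Conversely, if $K$ or $K^\circ$ is centered and $K$ has such a section, then $\operatorname{rad}(K\cap E)\le C\Phi$ with probability at least $1-\frac14e^{-d/32}$.*

Since $\Phi\ge N/m$, estimate (0.1) is false for centered bodies for every fixed $\mu>2$. It is remarked in [GLTV], after formula (4), that the bound $Ca\sqrt{N/m}$ extends to non-symmetric bodies. This is so if the hypothesis is imposed on $K-K$. Our example shows that a hypothesis on a central section of $K$ is not enough, even for $k=1$ and centered $K$.

The upper bound is polynomial in $1/(\mu-1)$, because $\Phi\le (N/m)(\mu/(\mu-1))^{3/2}$. Polynomial dependence was obtained in [GLTV], Corollary 1.4, with an extra factor equal to the norm of the orthogonal projection onto $E_0$ in the gauge of $K$. Our hypotheses do not control that factor.

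The closest results on the effect of asymmetry concern volumes. Sections through the barycenter are compared with parallel sections in [F] and [SY]. Convex hulls of two bodies in complementary flats, like our example, are familiar from that subject. Following [Vr] and [Tz], Brazitikos ([Br], Theorem 5.6) showed that, when $K$ or $K^\circ$ is centered, the $j$-dimensional sections of $\operatorname{conv}(K,-K)$ and of $K\cap(-K)$ have volume radii within a factor $CN/j$. Multiplying the symmetric bound by a loss of this size would suggest the order $(N/m)^{3/2}$ for $m=2k$. The true order is smaller.

Section 1 contains the example and the covering estimate for centered bodies. The entropy at scale $r$ acquires a term of order $Na/r$, and this term is necessary. In Section 2 we show that, when $K$ or $K^\circ$ is centered, one bounded section yields an orthogonal projection of the same rank with small entropy at all scales. Section 3 proves the main theorem and its analogue for $\pm1$ matrices with $m\ge Ck$.

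Throughout, $B$ is the Euclidean unit ball and $B_V=B\cap V$. Convex bodies contain $0$ in their interior, and sections are by linear subspaces. We write $|K|$ for volume, $N(K,L)$ for the least number of translates of $L$ covering $K$, and $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ for the Gaussian width. The letters $c,C,C_1,\dots$ denote positive absolute constants. We use Gaussian concentration and the inequalities of Sudakov, Dudley and Chevet in their standard forms (see [LeT]).

## 1 The example and covering numbers

Let $k\ge1$ and $1\le j\le N-k$. Fix an orthogonal decomposition
$$\mathbb R^N=F\oplus\mathbb Re\oplus V\oplus V',\qquad \dim F=k-1,\quad |e|=1,\quad \dim V=j,$$
and put $\tau=(j+1)/(N+1)$. For $h,R>0$, let $J$ be the set of points $f+ze+v+v'$ such that
$$|v|\le1+\frac z{h\tau},\qquad \max\Big(\frac{|f|}R,|v'|\Big)\le1-\frac z{h(1-\tau)}.\tag{1.1}$$

**Lemma 1.1** *Both $J$ and $J^\circ$ are centered. The section of $J$ by the $k$-codimensional subspace $V\oplus V'$ has radius at most $\sqrt2$.*

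**Proof:** The section is $B_V\times B_{V'}$. Put $D=RB_F\times B_{V'}$. For $s\in[0,1]$, the slice of $J$ at height $z=h(s-\tau)$ is
$$\frac s\tau B_V\times\frac{1-s}{1-\tau}D.$$
It is symmetric, and its volume is proportional to $s^j(1-s)^{N-1-j}$. The mean of $s$ for this weight is $\tau$, so $J$ is centered.

By (1.1), $J^\circ$ is the convex hull of $B_V-e/(h\tau)$ and $D^\circ+e/(h(1-\tau))$, where $D^\circ$ is the polar in $F\oplus V'$. Its slices are $sB_V\times(1-s)D^\circ$, at heights $-s/(h\tau)+(1-s)/(h(1-\tau))$. The weight is the same as before, so the mean height is $0$. $\square$

Thus $J$ contains a $j$-dimensional ball of radius about $N/j$ which the central section does not see. We show next that this is the only loss for covering numbers. The following lemma is a version for marginals of the Milman–Pajor inequality [MiP]. We prove it by an entropy argument of the kind used in [HSTV].

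**Lemma 1.2** *Let $K$ be a centered convex body and $Q$ an orthogonal projection of rank $k$. Then $K'=\{x\in K:-Qx\in QK\}$ satisfies $|K'|\ge(2e)^{-k}|K|$.*

**Proof:** Let $Y,Y'$ be the projections of two independent uniform points of $K$, and let $f$ be their density. The density $\varphi=f*f$ is log-concave with mean $0$, and
$$\varphi(0)=\int f(y)f(-y)\,dy\le\|f\|_\infty\,|K'|/|K|.$$
Jensen's inequality, the positivity of relative entropy and the log-concavity of $f$ give, in turn,
$$\log\varphi(0)\ge\mathbb E\log\varphi(Y+Y')\ge\mathbb E\log\Big(2^{-k}f\big(\tfrac{Y+Y'}2\big)\Big)\ge\mathbb E\log f(Y)-k\log2 .$$
For any $y_0$ and $0<t<1$,
$$1=t^k\int f(ty+(1-t)y_0)\,dy\ge t^kf(y_0)^{1-t}\,\mathbb Ef(Y)^{t-1}\ge t^kf(y_0)^{1-t}e^{-(1-t)\mathbb E\log f(Y)}.$$
Raising to the power $1/(1-t)$ and letting $t\to1$, we get $\mathbb E\log f(Y)\ge\log\|f\|_\infty-k$. Hence $\varphi(0)\ge(2e)^{-k}\|f\|_\infty$. $\square$

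We recall Corollary 1.6 of [LPT]. If $D,L$ are symmetric convex bodies with $D\subset AL$ and $D\cap E_0\subset aL$, where $\operatorname{codim}E_0=k$ and $A,r>a$, then
$$N(D,2rL)\le C^k\Big(\frac{A+r}{r-a}\Big)^k.\tag{1.2}$$

**Theorem 1.3** *Let $1\le k<N$.*

*(i) Let $K\subset\mathbb R^N$ be a centered convex body and $L$ a symmetric one. Assume that $K\cap E_0\subset aL$ for a subspace $E_0$ of codimension $k$. Then for all $A,r>0$,*
$$N(K\cap AL,rL)\le C^k(1+A/r)^k\,(1+16a/r)^N.$$

*(ii) Let $1\le r\le A/3$. There is a convex body $K\subset AB$, with $K$ and $K^\circ$ centered and with a $k$-codimensional section of radius at most $1$, such that*
$$\log N(K,rB)\ge c\big(k\log(A/r)+N/r\big).$$

**Proof:** (i) We may assume $A>r$. Let $Q$ be the projection onto $E_0^\perp$, take $K'$ from Lemma 1.2, and put $S=K'-K'$. Suppose $x,x'\in K'$ and $Qx=Qx'$. Choose $y\in K$ with $Qy=-Qx$. Both $(x+y)/2$ and $(x'+y)/2$ lie in $K\cap E_0$, so $x-x'\in4aL$. Thus $S\cap E_0\subset4aL$.

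Put $t=r/(16a)$ and take a maximal family of points $x_i\in K\cap AL$ for which the sets $x_i+tK'$ are disjoint. These sets lie in $(1+t)K$, so there are at most $(2e)^k(1+1/t)^N$ of them. By maximality, $K\cap AL$ is covered by the sets $x_i+D$, where $D=tS\cap2AL$. The body $D$ is symmetric and $D\cap E_0\subset(r/4)L$. Now (1.2) gives $N(D,rL)\le C^k(2+8A/r)^k$.

(ii) An ellipsoid with $k$ semiaxes equal to $A$ and the others equal to $1$ has $N(K,rB)\ge(A/r)^k$. This suffices if $N<12r$.

If $N\ge12r$, consider also $K=J/\sqrt2$, constructed with codimension $1$, $h=1$ and $j+1=\lfloor(N+1)/(3r)\rfloor$. Then $3r\le1/\tau\le4r$ and $j\ge N/(6r)$. Since $J$ is the convex hull of its two end slices, $K\subset3rB$. By Lemma 1.1, $K$ has a hyperplane section of radius at most $1$, and hence also one of codimension $k$. It contains a $j$-dimensional ball of radius $2r$, so $N(K,rB)\ge2^j$. We take the better of the two examples. $\square$

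## 2 From one section to one projection

The factor $C^k$ in Theorem 1.3 is too expensive when $m$ is close to $k$. We remove it by projecting out exactly $k$ directions, chosen from the covariance matrix of $K$ or of $K^\circ$.

Letwin ([Le], Theorem 1.2) proved that $\operatorname{Var}\langle MY,Y\rangle\le8\|M\|_{HS}^2$ for every symmetric matrix $M$ and every log-concave random vector $Y$ with mean $0$ and identity covariance. As observed there, the Cauchy–Schwarz inequality then gives
$$\big\|\mathbb E\,\langle Y,u\rangle\,Y\otimes Y\big\|_{HS}^2\le8|u|^2\qquad\text{for all }u.\tag{2.1}$$
We insert this into Eldan's stochastic localization [E]. The use of that process to estimate convex functions goes back to [EL].

**Lemma 2.1** *Let $L\subset\mathbb R^N$ be a centered convex body with covariance matrix $\Sigma$. There are random processes $b_t\in L$ and $\Sigma_t$ (positive definite), $t\ge0$, such that*
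$$\mathbb E\,\Sigma_t^{-1}\preceq e^{9t}\,\Sigma^{-1},\tag{2.2}$$
*and such that every smooth convex $\Psi:\mathbb R^N\to\mathbb R$ with $\Psi(0)=0$ and $\Psi\le1$ on $L$ satisfies*
$$\mathbb E\,\Psi(b_t)\ge0,\qquad\int_0^\infty\mathbb E\operatorname{tr}\big(\Sigma_t\nabla^2\Psi(b_t)\big)\,dt\le2.\tag{2.3}$$

**Proof:** Let $p_t$ be the probability density on $L$ proportional to $\exp(\langle\theta_t,x\rangle-\langle Q_tx,x\rangle/2)$, and let $b_t,\Sigma_t$ be its mean and covariance. Here $\theta_0=0$, $Q_0=0$ and
$$d\theta_t=\Sigma_t^{-1/2}dW_t+\Sigma_t^{-1}b_t\,dt,\qquad dQ_t=\Sigma_t^{-1}dt,$$
where $W$ is a standard Brownian motion. The coefficients are smooth functions of $(\theta,Q)$, so a solution exists up to an explosion time $\zeta$. Each $p_t$ is log-concave. Itô's formula gives $dp_t(x)=p_t(x)\langle\Sigma_t^{-1/2}(x-b_t),dW_t\rangle$, and therefore
$$db_t=\Sigma_t^{1/2}dW_t,\qquad d\Sigma_t=\sum_i\Sigma_t^{1/2}M_i\Sigma_t^{1/2}\,dW_t^i-\Sigma_t\,dt.$$
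Here $M_i=\int y_i\,(y\otimes y)\,p_t(x)\,dx$ with $y=\Sigma_t^{-1/2}(x-b_t)$. The sum $\sum_i|M_iu|^2$ is the left-hand side of (2.1) for this vector $y$, so $\sum_iM_i^2\preceq8I$. The drift of $\Sigma_t^{-1}$ is thus
$$\Sigma_t^{-1}+\Sigma_t^{-1/2}\Big(\sum_iM_i^2\Big)\Sigma_t^{-1/2}\preceq9\,\Sigma_t^{-1}.$$

Consequently, for every $u$, the process $e^{-9t}\langle\Sigma_t^{-1}u,u\rangle$ is a non-negative local supermartingale on $[0,\zeta)$, and its paths are almost surely bounded. On the event $\{\zeta<\infty\}$ the coefficients of the equation would stay bounded, which excludes explosion. So $\zeta=\infty$, and Fatou's lemma gives (2.2).

Finally, $b_t$ and $\Sigma_t$ are bounded, so Itô's formula yields
$$\mathbb E\Psi(b_T)=\frac12\int_0^T\mathbb E\operatorname{tr}(\Sigma_t\nabla^2\Psi(b_t))\,dt.$$
The integrand is non-negative and the left-hand side is at most $1$. This proves (2.3). $\square$

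In the setting of the next proposition, the weaker bound $\sup_j j\lambda_{k+j}\le Ca^2$ follows from the estimate for Dirichlet eigenvalues of sections in [Br], Theorem 5.7. We bound the whole sum. The test function has a separate temperature for each coordinate, as in the Parisi recursion for spin glasses.

**Proposition 2.2** *Let $K\subset\mathbb R^N$ be a centered convex body whose covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. If $\operatorname{rad}(K\cap E_0)\le a$ and $\operatorname{codim}E_0=k<N$, then*
$$\sum_{i>k}\lambda_i\le288\,a^2.$$

**Proof:** Let $a=1$ and $n=N-k$. Choose an orthonormal basis $e_1,\dots,e_n$ of $E_0$ that diagonalizes the form $\langle\Sigma^{-1}x,x\rangle$ on $E_0$. Put
$$s_i=\langle\Sigma^{-1}e_i,e_i\rangle^{-1},\qquad S=\sum_is_i,\qquad\alpha_i=\sqrt{s_i/S}.$$
By Cauchy interlacing, $\sum_{i>k}\lambda_i\le S$.

On $E_0$ the gauge of $K$ dominates the Euclidean norm, and $\sum\alpha_i^2=1$. By the Hahn–Banach theorem, for every $\varepsilon\in\{-1,1\}^n$ there is $y_\varepsilon\in K^\circ$ with $\langle y_\varepsilon,e_i\rangle=\varepsilon_i\alpha_i$ for all $i$.

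We attach a function to each word of signs, starting with $\Psi_\varepsilon(x)=\langle y_\varepsilon,x\rangle$ for words of length $n$. For a word $u$ of length $i-1$, set $\delta_i=4\alpha_i^2$ and
$$\Psi_u=\delta_i\log\frac{e^{\Psi_{u+}/\delta_i}+e^{\Psi_{u-}/\delta_i}}2,\qquad p_u^\pm=\tfrac12e^{(\Psi_{u\pm}-\Psi_u)/\delta_i}.$$
Note that $p_u^++p_u^-=1$. Each $\Psi_u$ is smooth and convex, vanishes at $0$, and is at most $1$ on $K$. Let $\Psi=\Psi_\emptyset$. Define weights by $\pi_\emptyset=1$ and $\pi_{u\pm}=\pi_up_u^\pm$, and put
$$q_i=\sum_{u\text{ of length }i-1}4\pi_up_u^+p_u^-\in[0,1].$$

We first bound the Hessian from below. Differentiation gives $\nabla\Psi_u=p_u^+\nabla\Psi_{u+}+p_u^-\nabla\Psi_{u-}$ and
$$\nabla^2\Psi_u=p_u^+\nabla^2\Psi_{u+}+p_u^-\nabla^2\Psi_{u-}+\frac{p_u^+p_u^-}{\delta_i}\,v_u\otimes v_u,\qquad v_u=\nabla\Psi_{u+}-\nabla\Psi_{u-}.$$
The gradient $\nabla\Psi_{u\pm}$ is a convex combination of vectors $y_\varepsilon$ with $\varepsilon_i=\pm1$, so $\langle v_u,e_i\rangle^2=\delta_i$. Hence, for positive definite $M$, the Cauchy–Schwarz inequality gives $\langle Mv_u,v_u\rangle\ge\delta_i/\langle M^{-1}e_i,e_i\rangle$. Iterating the recursion, we obtain
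$$\operatorname{tr}(M\nabla^2\Psi)\ge\frac14\sum_i\frac{q_i}{\langle M^{-1}e_i,e_i\rangle}.\tag{2.4}$$

Next we show that the $q_i$ are not small on average. By Pinsker's inequality,
$$p_u^+\Psi_{u+}+p_u^-\Psi_{u-}-\Psi_u=\delta_i\sum_\pm p_u^\pm\log(2p_u^\pm)\ge\frac{\delta_i}2(p_u^+-p_u^-)^2=2\alpha_i^2(1-4p_u^+p_u^-).$$
Multiply by $\pi_u$ and sum over all words of length less than $n$. The left-hand side telescopes to $\sum_\varepsilon\pi_\varepsilon\Psi_\varepsilon-\Psi$, which is at most $1-\Psi$ on $K$. Thus
$$\sum_i\alpha_i^2q_i\ge\frac{1+\Psi}2\quad\text{on }K.\tag{2.5}$$

Apply Lemma 2.1 with $L=K$, and evaluate the $q_i$ at $b_t$. Put $Z_i=s_i\langle\Sigma_t^{-1}e_i,e_i\rangle$, so that $\mathbb EZ_i\le e^{9t}$. By (2.5), (2.3) and the Cauchy–Schwarz inequality,
$$\frac14\le\Big(\mathbb E\sum_i\alpha_i^2q_i\Big)^2\le\Big(\mathbb E\sum_i\alpha_i^2q_iZ_i\Big)\Big(\mathbb E\sum_i\frac{\alpha_i^2q_i}{Z_i}\Big)\le e^{9t}\,\mathbb E\sum_i\frac{\alpha_i^2q_i}{Z_i}.$$
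Since $s_i=S\alpha_i^2$, (2.4) now gives $\mathbb E\operatorname{tr}(\Sigma_t\nabla^2\Psi(b_t))\ge Se^{-9t}/16$. Integrating and using (2.3), we get $S/144\le2$. $\square$

For the Santaló point we work with the covariance of the polar body. The first part below is a Cramér–Rao inequality.

**Proposition 2.3** *Let $K\subset\mathbb R^N$ be a convex body such that $K^\circ$ is centered. Let $\Sigma$ be the covariance matrix of $K^\circ$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$.*

*(i) If $\operatorname{rad}(K\cap E_0)\le a$ and $\operatorname{codim}E_0=k<N$, then*
$$\sum_{i\le N-k}\lambda_i^{-1}\le(N+1)(N+2)a^2.$$

*(ii) For every orthogonal projection $P$ and every $r>0$,*
$$\log N(PK,rB)\le6+C\sqrt{\operatorname{tr}(P\Sigma^{-1})}\,/\,r.$$

**Proof:** (i) Let $h_K$ be the support function of $K$, and let $X$ have density proportional to
$$e^{-h_K(x)}=\int_0^\infty e^{-t}\mathbf 1_{tK^\circ}(x)\,dt.$$
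This representation shows that $\mathbb EX\otimes X=(N+1)(N+2)\Sigma$. The vector $\xi=\nabla h_K(X)$ is defined almost surely and lies in $K$. Integration by parts gives
$$\mathbb E\,\langle\xi,u\rangle\varphi(X)=\mathbb E\,\partial_u\varphi(X)\tag{2.6}$$
for smooth Lipschitz $\varphi$.

Let $X_0$ be the orthogonal projection of $X$ onto $E_0$, and put $\eta=\mathbb E(\xi\mid X_0)\in K$. Taking $u\perp E_0$ and $\varphi$ a function of $X_0$ in (2.6), we see that $\eta\in E_0$. Hence $|\eta|\le a$. For a unit vector $u\in E_0$, (2.6) gives $\mathbb E\langle\eta,u\rangle\langle X,u\rangle=1$. Therefore
$$\langle\Sigma u,u\rangle^{-1}\le(N+1)(N+2)\,\mathbb E\langle\eta,u\rangle^2.$$
Sum over an orthonormal basis of $E_0$ that diagonalizes the form $\langle\Sigma x,x\rangle$ on $E_0$, and apply interlacing.

(ii) Let $y_1,\dots,y_n\in K$ satisfy $|Py_i-Py_j|>r$ for $i\ne j$. It suffices to bound $\ell=\log n$, and we may assume $\ell\ge6$. Apply Lemma 2.1 with $L=K^\circ$ and
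$$\Psi(x)=\frac2\ell\log\Big(\frac1n\sum_ie^{\ell\langle y_i,x\rangle/2}\Big).$$
Let $(p_i)$ be the probability vector proportional to $(e^{\ell\langle y_i,b_t\rangle/2})$. Put $\bar y=\sum p_iy_i$ and
$$H_t=-\sum_ip_i\log p_i,\qquad\beta_t=\sum_ip_i|\Sigma_t^{1/2}(y_i-\bar y)|^2,\qquad S_t=\operatorname{tr}(P\Sigma_t^{-1}).$$
Direct computation gives
$$\operatorname{tr}(\Sigma_t\nabla^2\Psi(b_t))=\frac\ell2\beta_t,\qquad\frac2\ell(\ell-H_t)=\langle\bar y,b_t\rangle-\Psi(b_t)\le1-\Psi(b_t).$$
By (2.3), $\mathbb EH_t\ge\ell/2$.

The indices with $|\Sigma_t^{1/2}(y_i-\bar y)|^2\le8\beta_t$ carry mass at least $7/8$. The corresponding points $Py_i$ lie in an ellipsoid of Gaussian width at most $\sqrt{8\beta_tS_t}$. By Sudakov's inequality there are at most $\exp(C\beta_tS_t/r^2)$ of them. Splitting the entropy according to membership in this set of indices, we get
$$H_t\le\log2+\ell/8+C\beta_tS_t/r^2\le\ell/4+C\beta_tS_t/r^2.$$
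Thus $U_t=(H_t-\ell/4)_+$ satisfies $U_t\le C\beta_tS_t/r^2$, $U_t\le\ell$ and $\mathbb EU_t\ge\ell/4$. By the Cauchy–Schwarz inequality and (2.2),
$$\frac C{r^2}\,\mathbb E\beta_t\ge\mathbb E\frac{U_t}{S_t}\ge\frac{(\mathbb EU_t)^2}{\mathbb E\,U_tS_t}\ge\frac{\ell e^{-9t}}{16\operatorname{tr}(P\Sigma^{-1})}.$$
Integrating and using (2.3), we obtain $\ell^2r^2\le C_1\operatorname{tr}(P\Sigma^{-1})$. $\square$

**Theorem 2.4** *Let $K\subset\mathbb R^N$ be a convex body such that $K$ or $K^\circ$ is centered. Assume that $\operatorname{rad}(K\cap E_0)\le a$ for a subspace $E_0$ of codimension $k<N$. Then there is an orthogonal projection $P$ of rank $N-k$ such that $\operatorname{rad}PK\le CNa$ and*
$$\log N(PK,rB)\le CNa/r,\qquad w(PK\cap rB)\le C\sqrt{Nar}\qquad\text{for all }r>0.$$

**Proof:** We first find $P$ with
$$\log N(PK,rB)\le6+C_1Na/r\quad\text{for all }r>0.\tag{2.7}$$
If $K^\circ$ is centered, take the projection onto the span of the eigenvectors belonging to $\lambda_1,\dots,\lambda_{N-k}$ in Proposition 2.3.

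If $K$ is centered, take the projection onto the span of the eigenvectors belonging to $\lambda_{k+1},\dots,\lambda_N$ in Proposition 2.2. We use a packing argument familiar for isotropic bodies (see [BGVV], Chapter 3). The mean of $|Px|^2$ over $K$ is at most $(17a)^2$, so $K_1=\{x\in K:|Px|\le34a\}$ has volume at least $\frac34|K|$. If points $x_i\in K$ have projections more than $r$ apart, then the sets $(68a/r)x_i+K_1$ are disjoint subsets of $(1+68a/r)K$. There are therefore at most $\frac43e^{68Na/r}$ such points, which proves (2.7).

The set $PK$ contains a segment of length $\operatorname{rad}PK$. Hence (2.7) with $r=Na$ gives $\operatorname{rad}PK\le C_2Na$. For $r\ge C_2Na$ the covering number is $1$, and for smaller $r$ the term $6$ is absorbed into the constant. The width estimate follows from Dudley's inequality, since $\int_0^r\sqrt{Na/\varepsilon}\,d\varepsilon=2\sqrt{Nar}$. $\square$

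## 3 Diameters of random sections

We begin with a standard estimate for Gaussian matrices. The short proof tests the inverse on an independent Gaussian vector, as in [SST].

**Lemma 3.1** *Let $1\le k\le m$ and $d=m-k+1$. Let $G_1$ be an $m\times k$ matrix with independent standard Gaussian entries. Put $\Lambda=(G_1^*G_1)^{-1}G_1^*$ and $Z=\|\Lambda\|_{HS}+\sqrt d\,\|\Lambda\|$. Then for every $t>0$,*
$$\mathbb P\big(Z>t\sqrt{m/d}\big)\le(C/t)^d.$$

**Proof:** Let $g$ be an independent standard Gaussian vector in $\mathbb R^k$. The first diagonal entry of $(G_1^*G_1)^{-1}$ is the inverse squared distance from the first column of $G_1$ to the span of the others. By rotation invariance, $|\Lambda^*g|^2$ is therefore distributed as $|g|^2/\chi_d^2$, with independent numerator and denominator. We have $\mathbb P(\chi_d^2\le sd)\le(es)^{d/2}$ and $\mathbb E|g|^d\le(k+d)^{d/2}\le(2m)^{d/2}$. Hence
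$$\mathbb P\big(|\Lambda^*g|^2\ge t^2m/(4d)\big)\le(8e/t^2)^{d/2}.$$

Now fix $\Lambda$, with singular values $s_1\ge\dots\ge s_k$, and write $|\Lambda^*g|^2=\sum s_i^2g_i^2$ in a suitable basis. The event $g_1^2\ge d$ has probability at least $e^{-Cd}$. By the Paley–Zygmund inequality, the independent event $\sum_{i\ge2}s_i^2g_i^2\ge\frac12\sum_{i\ge2}s_i^2$ has probability at least $1/12$. When both occur, $|\Lambda^*g|^2\ge Z^2/4$. So the probability in the lemma is at most $12e^{Cd}(8e/t^2)^{d/2}$. $\square$

**Theorem 3.2** *Let $1\le k\le m<N$, $d=m-k+1$ and $\Phi=N\sqrt m/d^{3/2}$. Let $E$ be a Haar-random subspace of $\mathbb R^N$ of codimension $m$.*

*(i) There is a convex body $K$, with $K$ and $K^\circ$ centered and with a $k$-codimensional section of radius at most $1$, such that*
$$\mathbb P\big(\operatorname{rad}(K\cap E)\ge\Phi/300\big)\ge3/4.$$

*(ii) Let $K$ be a convex body such that $K$ or $K^\circ$ is centered. If $K$ has a $k$-codimensional section of radius at most $a$, then*
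$$\mathbb P\big(\operatorname{rad}(K\cap E)\le Ca\Phi\big)\ge1-\tfrac14e^{-d/32}.$$

**Proof:** (i) If $d>N/2$, then $\Phi\le2\sqrt2$ and we take $K=B$. Otherwise let $K=J/\sqrt2$, where $J$ is defined by (1.1) with
$$j=d,\qquad h=\frac1{8\tau\sqrt d},$$
and $R$ is large. By Lemma 1.1, only the probability estimate needs proof.

The subspace $U=F\oplus\mathbb Re\oplus V$ has dimension $m+1$. So $E\cap U$ is almost surely a line, and it is uniformly distributed in $U$. We may realize it as the span of a standard Gaussian vector $g=f+\gamma e+v$ of $U$, with the sign chosen so that $\gamma>0$. Consider the point of this line at height $z=h(1-\tau)/2$, namely $x=(z/\gamma)g$.

The first inequality in (1.1) holds for $x$ as soon as $|v|\le\gamma/(h\tau)=8\gamma\sqrt d$. This fails with probability at most
$$\sqrt{2/\pi}\;\frac{\mathbb E|v|}{8\sqrt d}<\frac1{10}.$$
The second inequality reads $z|f|/\gamma\le R/2$. For large $R$ it fails with probability at most $1/100$. Finally, $\mathbb E\,\gamma^2/|g|^2=1/(m+1)$, so $|g|/\gamma\ge\sqrt m/3$ outside an event of probability at most $1/9$. Thus, with probability at least $3/4$, we have $x\in J\cap E$ and
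$$|x|\ge\frac{h(1-\tau)\sqrt m}6=\frac1{48}\cdot\frac{N-d}{d+1}\sqrt{\frac md}\ge\frac\Phi{192}.$$
Since $192\sqrt2<300$, this proves (i).

(ii) Take $P$ from Theorem 2.4. Put $T=PK$, $\rho=C_1Na/d$ and $T_\rho=T\cap\rho B$. For $C_1$ large enough,
$$w(T_\rho)\le\rho\sqrt d/8,\qquad\text{and}\qquad T=T_\rho\ \text{ if }d\le80.\tag{3.1}$$
Realize $E$ as the kernel of an $m\times N$ standard Gaussian matrix. Its restrictions $G_1$ to $\ker P$ and $G_2$ to the range of $P$ are independent. Let $\Lambda$ and $Z$ be as in Lemma 3.1. Let $\Pi$ be the projection of $\mathbb R^m$ onto the orthogonal complement of the range of $G_1$; it has rank $d-1$ almost surely. If $x\in K\cap E$ and $y=Px$, then $G_1(x-y)+G_2y=0$. Therefore
$$y\in T\cap\ker\Pi G_2,\qquad x=y-\Lambda G_2y.\tag{3.2}$$

We claim that $T\cap\ker\Pi G_2\subset T_\rho$ outside an event of probability $e^{-d/32}/12$. Since $T$ is convex and contains $0$, it suffices that the kernel miss $\Omega=\{y\in T:|y|=\rho\}$. By (3.1) we may assume $d>80$, and we may also assume $\Omega\neq\emptyset$. Given $G_1$, the operator $\Pi G_2$ is standard Gaussian with $d-1$ rows. Gordon's inequality [Go] gives
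$$\mathbb E\inf_{y\in\Omega}|\Pi G_2y|\ge\rho\,\frac{d-1}{\sqrt d}-w(\Omega)\ge\frac38\rho\sqrt d.$$
The infimum is a $\rho$-Lipschitz function of $G_2$. By concentration, it vanishes with probability at most $e^{-d/16}\le e^{-d/32}/12$. This proves the claim.

We treat the second relation in (3.2) as in the proof of Theorem 1.1 of [GLTV], with $T_\rho$ in place of the whole projection. Given $G_1$, Chevet's inequality and (3.1) yield
$$\mathbb E\sup_{y\in T_\rho}|\Lambda G_2y|\le2\big(\rho\|\Lambda\|_{HS}+\|\Lambda\|\,w(T_\rho)\big)\le2\rho Z.$$
The supremum is Lipschitz in $G_2$ with constant $\rho\|\Lambda\|\le\rho Z/\sqrt d$. So it exceeds $5\rho Z$ with probability at most $e^{-9d/2}\le e^{-d}/12$. By Lemma 3.1, $Z\le C_2\sqrt{m/d}$ outside an event of probability $e^{-d}/12$.

Outside the three exceptional events, (3.2) gives $|x|\le\rho+5C_2\rho\sqrt{m/d}\le Ca\Phi$ for every $x\in K\cap E$. $\square$

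We close with other models of randomness. None of them avoids the lower bound, and kernels of sign matrices attain it when $m\ge Ck$.

**Corollary 3.3** *Let $1\le k\le m<N$.*

*(i) Theorem 3.2 (i) holds for a random subspace $E$ of codimension at most $m$ with an arbitrary distribution. The body $K$ may depend on the distribution.*

*(ii) Let $m\ge Ck$, and let $\Gamma$ be an $m\times N$ matrix of independent symmetric $\pm1$ entries. If $K$ is as in Theorem 3.2 (ii), then $\operatorname{rad}(K\cap\ker\Gamma)\le CaN/m$ with probability at least $1-2e^{-cm}$.*

**Proof:** (i) Apply an independent Haar rotation to the body of Theorem 3.2 (i). For each fixed $E$, the lower bound holds with probability at least $3/4$ over the rotation. By Fubini's theorem, some fixed rotation works.

(ii) By [MPT], if $\Omega$ is a symmetric subset of the unit sphere and $m\ge C_1w(\Omega)^2$, then $\ker\Gamma$ misses $\Omega$ with probability at least $1-2e^{-cm}$. With $P$ from Theorem 2.4, we have $K\cap\rho B\subset\rho B_{\ker P}+(PK\cap\rho B)$, so
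$$w(K\cap\rho B)\le\rho\sqrt k+C\sqrt{Na\rho}.\tag{3.3}$$
The set $\Omega=\{\pm x/\rho:x\in K,\ |x|=\rho\}$, if non-empty, therefore has width at most $2\sqrt k+2C\sqrt{Na/\rho}$. Take $\rho=C_2Na/m$ with $C_2$ large. If $\ker\Gamma$ misses $\Omega$, then $K\cap\ker\Gamma\subset\rho B$ by convexity. $\square$

**Remark.** For centered $K$, estimate (3.3) also follows, up to an absolute factor, from Theorem 1.3 (i) and Dudley's inequality. Thus the sharp order $N/m$ for centered bodies and $m\ge Ck$ does not depend on (2.1), and neither do any of the lower bounds. We use (2.1) only to reach $m$ close to $k$ and to treat the Santaló point.
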